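# Gaussian Mixture Posteriors Are Optimal for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow network can be certified by writing it as the mean or majority vote of a PAC-Bayes posterior. For erf and GELU networks, the KL cost is quadratic in the weights and independent of the input dimension. We ask how small such a cost can be over all priors, posteriors and voters, and give an exact answer. Any behaviour attainable at a dimension-free quadratic cost is attainable, with the same constant, by Gaussian weight noise with a random precision matrix. It follows that the known single-draw posterior for erf networks is optimal in every coefficient, whereas its $T$-fold majority overpays asymptotically by exactly $\pi/2$. For ReLU no dimension-free cost exists, and the optimal cost at unit radius and variance has order $\log d\,\log\log d$.

## 1 Introduction

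PAC-Bayesian bounds apply to randomised predictors, so certifying a deterministic network calls for a randomised proxy. Biggs and Guedj (2022b) built such proxies for single hidden erf layer (SHEL) networks and for GELU networks, and obtained non-vacuous bounds from them. Their proxies add Gaussian noise to the weights, which makes the mean computable.

The bounds themselves do not require this choice. A prior may live on any space of functions, and its voters need not resemble networks. The proxy enters the bound only through its KL divergence and the law of its vote at each input. This raises a question that seems not to have been asked: **what is the cheapest posterior that votes like a given network?** We show that this optimisation over function spaces reduces exactly to a choice of Gaussian noise on the pre-activations.

**Setting.** Inputs $x$ lie on the unit sphere of $\mathbb R^d$. The first layer is $U\in\mathbb R^{K\times d}$, with rows $u_k$. The prior may depend on a reference matrix $U^0$, and we put $\Delta=U-U^0$. Output weights are fixed and known to the prior, which only strengthens the lower bounds.

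A voter $h$ maps the sphere to a compact metric space $\mathcal Y$, such as a label set, $[-1,1]^K$ or $[-\infty,\infty]$. Voters may come from any measurable space on which evaluation is jointly measurable.

A *specification* assigns to each $t\in\mathbb R^K$ a non-empty convex set $\mathcal C(t)$ of probability laws on $\mathcal Y$. Its graph must be closed for weak convergence. A posterior $Q_U$ *meets* $\mathcal C$ if, for every $x$, the law of $h(x)$ under $Q_U$ lies in $\mathcal C(Ux)$. For example, one may prescribe the mean vote, the mean and a variance bound, or a bound on the Gibbs loss, each as a continuous function of $t$.

**Definition 1.1.** *Achievable cost.* A positive semidefinite $K\times K$ matrix $A$ is achievable for $\mathcal C$ if there is a non-decreasing function $e(r)=o(r^2)$, $r\to\infty$, with the following property. For infinitely many $d$ there are $U^0$, a prior $P$ and posteriors $Q_U$ meeting $\mathcal C$ such that
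$$\mathrm{KL}(Q_U,P)\le \operatorname{tr}(\Delta^\top A\Delta)+e(\|\Delta\|_F)\qquad\text{for all }U.$$
When $K=1$, the least achievable number is the *price* of $\mathcal C$.

**Overview of contributions.** Our main result, Theorem 5.2, says that $A$ is achievable if and only if the specification can be met by observing $Ux$ through Gaussian noise whose random precision $\Lambda$ satisfies $\mathbb E\Lambda\preceq2A$. No constant is lost. We use this to find optimal costs for the binary SHEL, multi-class SHEL and GELU proxies. A separate argument gives the exact order of the cost of ReLU.

**Outline.** Section 2 reviews earlier work. Sections 3 and 4 treat the binary and multi-class constructions. Section 5 gives the general theorem, and Section 6 discusses its scope. All proofs are in Appendix A.

## 2 Background and Related Work

**Gaussian Sign Aggregation.** Langford and Shawe-Taylor (2003) and Germain et al. (2009) used Gaussian posteriors over halfspaces, for which
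$$\mathbb E_{w\sim N(u,\,I/(2\beta^2))}\operatorname{sign}(w\cdot x)=\operatorname{erf}(\beta\,u\cdot x).\tag{1}$$
The KL cost is $\beta^2\|u-u^0\|^2$. Letarte et al. (2019) and Biggs and Guedj (2022a,b) carried this identity over to networks. Lemire Paquin et al. (2026) derandomise SHEL networks through smoothness instead. These works give upper bounds for particular posteriors. Livni and Moran (2020) prove a lower bound over all priors, for thresholds without a margin.

**Unbiased Compression.** Daniely and Granot (2019) describe networks by unbiased estimators of bounded variance. Their later multilevel scheme (2024) describes a Lipschitz neuron of radius $R$ on $m$ inputs with $O(R^2\log(dR)\log^2m)$ bits. They give no lower bound on the logarithms. Our ReLU construction uses the same randomised telescoping, also familiar from Rhee and Glynn (2015).

**Communication Bounds.** The closest converse we know is that of Hadar et al. (2019), who found the sharp constant for estimating a correlation from $k$ bits under squared loss. We also correlate the input with the weights. Their argument controls a divergence and a Fisher information, whereas ours identifies the whole family of output laws. This matters in Theorem 3.1, which is decided by tails.

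Our proof conditions on a little side information in order to remove dependence. This idea comes from Montanari (2008) and Raghavendra and Tan (2012), with Gaussian versions in Eldan (2020) and El Alaoui and Montanari (2022). The passage to the limit follows Le Cam (1986). Hypercontractivity was used for one-way communication lower bounds by Gavinsky et al. (2007).

**Two Tools.** Let $\xi$ be a bounded random vector and $Z$ an independent standard Gaussian vector. Guo et al. (2005) prove that
$$I(\xi;\xi+Z)=\tfrac12\int_0^1\mathbb E\big\|\xi-\mathbb E[\xi\mid\sqrt s\,\xi+Z]\big\|^2ds.$$
The integrand is non-increasing, so
$$\mathrm{KL}\big(\operatorname{law}(\xi+Z),N(0,I)\big)=\tfrac12\mathbb E\|\xi\|^2-I(\xi;\xi+Z)\le\tfrac12\mathbb E\big\|\mathbb E[\xi\mid\xi+Z]\big\|^2.\tag{2}$$

On $\{\pm1\}^n$ with the uniform measure, let $\mathsf T_\rho$ multiply Fourier coefficients of degree $j$ by $\rho^j$. The inequality of Bonami (1970) states that
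$$\|\mathsf T_\rho f\|_2\le\|f\|_{1+|\rho|^2}\qquad(|\rho|\le1).\tag{3}$$
By Parseval's identity it also holds for complex $\rho$.

## 3 Binary SHEL Network

Fix $v$ with $\|v\|_1=1$ and non-zero entries. The network is $F(Ux)$, where
$$F(t)=\sum_{k=1}^K v_k\operatorname{erf}(\beta t_k).$$
Biggs and Guedj (2022b) choose neuron $k$ with probability $|v_k|$, apply (1), and take the majority of $T$ independent draws. The first-layer part of their KL bound has cost matrix $TA_v$, where $A_v=\beta^2\operatorname{diag}(|v_1|,\dots,|v_K|)$.

For $T=1$, no coefficient can be lowered, even by raising all the others.

**Theorem 3.1.** *Require votes in $[-1,1]$ with mean $F(Ux)$. Then $\operatorname{diag}(a_1,\dots,a_K)$ is achievable if and only if $a_k\ge\beta^2|v_k|$ for every $k$.*

For odd $T$, the $T$-fold majority equals $-1$ with probability $b_T(Ux)$, where
$$b_T(t)=\operatorname{Bin}\big(T/2;\,T,\,(1+F(t))/2\big)$$
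and $\operatorname{Bin}$ is the binomial CDF. This function determines the Gibbs loss.

**Theorem 3.2.** *Let votes lie in $\{\pm1\}$, let $T$ be odd, and fix $\gamma>0$.*

*(a) Require that, whenever $F(Ux)\ne0$, the vote disagree with $\operatorname{sign}F(Ux)$ no more often than the $T$-fold majority does. If $\gamma TA_v$ is achievable, then $\gamma\ge2/\pi$. This holds for every width and every odd $T$.*

*(b) Require instead that $|Q_U(h(x)=-1)-b_T(Ux)|\le\varepsilon_T$. For fixed $v$, there is a sequence $\varepsilon_T\to0$ for which $\gamma TA_v$ is achievable if and only if $\gamma\ge2/\pi$.*

Thus, for large $T$, the same Gibbs loss is available on every dataset, up to $\varepsilon_T$, with 36% less first-layer KL. The factor $2$ in the first-order majority vote bound becomes $2/(1-2\varepsilon_T)$.

## 4 Multi-class Networks

The multi-class proxies randomise the whole hidden layer, so we price that layer.

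### 4.1 SHEL Networks

**Theorem 4.1.** *Require votes in $[-1,1]^K$ with mean $\operatorname{erf}(\beta Ux)$. Then $A$ is achievable if and only if $A\succ0$ and $(A^{-1})_{kk}\le\beta^{-2}$ for every $k$.*

The cost $\beta^2\|\Delta\|_F^2$ of Biggs and Guedj is therefore the least diagonal cost. Correlated noise can be cheaper in chosen directions. Take $A^{-1}=\beta^{-2}((1-\rho)I+\rho\mathbf 1\mathbf 1^\top)$ with $0\le\rho<1$. When the rows of $\Delta$ coincide, this divides the cost by $1+\rho(K-1)$. It also changes the Gibbs loss of the output layer.

### 4.2 GELU Networks

Let $\Phi$ be the standard normal CDF, so that $\operatorname{GELU}(t)=t\Phi(t)$. The known proxy for a neuron is $\beta(w'\cdot x)\mathbf 1\{w\cdot x>0\}$, with independent $w\sim N(u,\beta^{-2}I)$ and $w'\sim N(u,\sigma_U^2I)$. Its cost coefficient is $(\beta^2+\sigma_U^{-2})/2$. At low noise, the term that pays for the gate can be removed, and nothing more can.

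**Theorem 4.2.** *Require mean $\operatorname{GELU}(\beta u\cdot x)$ and, at every input, variance no larger than that of this proxy. The price is at least $\sigma_U^{-2}/2$. There is an absolute $\sigma_0>0$ such that the price equals $\sigma_U^{-2}/2$ whenever $\beta\sigma_U\le\sigma_0$.*

### 4.3 ReLU Networks

Although GELU is close to ReLU, the latter has no dimension-free proxy of bounded variance.

**Theorem 4.3.** *Let $\kappa$ be the infimum of $\sup_{\|u-u^0\|\le R}\mathrm{KL}(Q_u,P)$ over all priors and posteriors whose vote at every $x$ has mean $\max(0,u\cdot x)$ and variance at most $1$. There are absolute constants $c,C>0$ such that, for every $u^0$, $R\ge1$ and $d\ge CR^2$,*
$$cR^2\,\ell\log\ell\le\kappa\le CR^2\,\ell\log\ell,\qquad \ell=\log(d/R^2).$$

The upper bound writes ReLU as a telescoping sum of shifted GELUs. The shifts ensure that at most three scales carry substantial variance at any one input.

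## 5 General Form

**Definition 5.1.** *Gaussian voter.* Given $t\in\mathbb R^K$, a Gaussian voter does three things.

1. It draws a positive semidefinite matrix $\Lambda$ from a law that does not depend on $t$.
2. It draws $S\sim N(\Lambda t,\Lambda)$.
3. It draws $y\in\mathcal Y$ from a fixed Markov kernel given $(\Lambda,S)$.

It meets $\mathcal C$ if the law of $y$ lies in $\mathcal C(t)$ for every $t$.

For invertible $\Lambda$, observing $S$ is the same as observing $t+N(0,\Lambda^{-1})$.

**Theorem 5.2.** *For every specification $\mathcal C$ and every $A\succeq0$, the following are equivalent.*

*(i) $A$ is achievable for $\mathcal C$.*

*(ii) Some Gaussian voter meets $\mathcal C$ with $\mathbb E\Lambda\preceq2A$.*

*(iii) In every dimension there are posteriors meeting $\mathcal C$ such that $\mathrm{KL}(Q_U,Q_{U^0})\le\operatorname{tr}(\Delta^\top A\Delta)$ for all $U$ and $U^0$.*

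Telling the prior the radii in advance does not help asymptotically.

**Theorem 5.3.** *Fix $r_1,\dots,r_K>0$. Let $\kappa_{d,R}$ be the infimum, over all priors and all posteriors meeting $\mathcal C$, of the worst KL on $\{U:\|u_k-u_k^0\|\le Rr_k\text{ for all }k\}$. If $R\to\infty$ and $d/R^2\to\infty$, then for any reference matrices*
$$\frac{\kappa_{d,R}}{R^2}\longrightarrow\inf\ \frac12\sum_kr_k^2\,\mathbb E\Lambda_{kk}.$$
*The infimum is over Gaussian voters meeting $\mathcal C$, and is attained when finite.*

For a single neuron we obtain two concrete statements. The first says that (1) is optimal at all margins simultaneously.

**Corollary 5.4.** *Let $\psi:[0,\infty)\to[0,1/2]$ be continuous. Require $\pm1$ votes that disagree with $\operatorname{sign}(u\cdot x)$ with probability at most $\psi(|u\cdot x|)$ whenever $u\cdot x\ne0$. Then $a$ is achievable if and only if $\psi(t)\ge\Phi(-\sqrt{2a}\,t)$ for all $t>0$.*

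**Corollary 5.5.** *Let $\phi:\mathbb R\to[-1,1]$ be continuous. The price of votes in $[-1,1]$ with mean $\phi(u\cdot x)$ is*
$$\inf\Big\{\mathbb E\frac1{2\tau^2}\ :\ \phi(t)=\mathbb E\,g(\tau,t+\tau Z)\text{ for all }t,\ |g|\le1\Big\}.$$
*Here $\tau\in(0,\infty]$ is independent of $Z\sim N(0,1)$, and $g$ is constant when $\tau=\infty$. The price is at least $\frac\pi4\operatorname{Lip}(\phi)^2$. It equals $1$ for $\operatorname{erf}$. For $\tanh$ it lies between $\pi/4\approx0.785$ and $7\zeta(3)/\pi^2\approx0.853$.*

## 6 Discussion

**Why Mixtures Are Needed.** The optimal voter in Theorem 3.1 has a random precision of rank one. The proof shows that a deterministic precision would force $a_k\ge\beta^2$ for every $k$. With equal output weights, this is $K$ times the optimum.

**The Two Limits.** Both limits in Theorem 5.3 play a role. At a fixed radius, drawing $w$ uniformly from the hemisphere around $u$ costs only $\log2$, yet $\operatorname{sign}(w\cdot x)$ never errs at $x=u/\|u\|$. At a fixed dimension, a wider Gaussian prior makes the cost of (1) logarithmic in $R$.

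**Scope.** Our specifications hold at every input, as the identities behind the SHEL and GELU bounds do. The lower bounds do not cover posteriors required to behave well only on a particular sample or distribution. They concern this method of certification, and are not lower bounds on generalisation error. Theorem 3.2(b) fixes the width. When the width grows faster than $T$, the optimal constant lies in $[2/\pi,1]$, and we have not determined it.

**Summary.** Among dimension-free proxies with quadratic cost, nothing is lost by using Gaussian weight noise with a random precision. The remaining choices are the law of that precision and the function applied to the noisy pre-activations.

## A Proofs

Throughout, $C$ denotes an absolute constant that may change between lines. The letters $Z,Z',Z_j$ denote independent standard Gaussians of the appropriate shape.

### A.1 The general theorem

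A Gaussian voter is equivalent to a law $\mu$ of $(\Lambda,S,y)$ under which $S\mid\Lambda\sim N(0,\Lambda)$. This is its law at $t=0$. Its law at $t$ is $E_t\mu$, where
$$E_t=\exp(t\cdot S-t^\top\Lambda t/2).$$

**Lemma A.1.** *Every sequence of Gaussian voters with bounded $\mathbb E\operatorname{tr}\Lambda$ has a subsequence converging weakly to a Gaussian voter. Along it, the output laws converge at every $t$. For each $G\succeq0$, the limit's value of $\mathbb E\operatorname{tr}(\Lambda G)$ is at most the lower limit of these values.*

*Proof.* The laws $\mu_j$ are tight, since $\mathbb E\|S\|^2=\mathbb E\operatorname{tr}\Lambda$ and $\mathcal Y$ is compact. Let $\mu$ be a subsequential limit. The representation $(\Lambda,S)\overset d=(\Lambda,\Lambda^{1/2}Z)$ passes to the limit by continuity.

For continuous $f:\mathcal Y\to[0,1]$, the portmanteau theorem gives $\liminf\int fE_t\,d\mu_j\ge\int fE_t\,d\mu$, and likewise for $1-f$. All the measures $E_t\mu_j$ and $E_t\mu$ have mass one, so the integrals converge. The last claim is again the portmanteau theorem. ∎

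Let $n\le d-K$, and identify $\mathbb R^n$ with a subspace orthogonal to the rows of $U^0$. Let $B$ be an invertible $K\times K$ matrix. Draw $X$ uniformly from $\{\pm1\}^{K\times n}$ and set
$$U=U^0+BX/\sqrt n,\qquad h\sim Q_U,\qquad z_t=X^\top B^{-1}t+Z,\qquad x_t=z_t/\|z_t\|.$$
Write $\bar\kappa=\mathbb E\,\mathrm{KL}(Q_U,P)$. The next lemma is the main step.

**Lemma A.2.** *Let $\eta>0$, let $L\ge1$ be an integer, and put $H=2\bar\kappa+L\eta Kn$. There is a Gaussian voter with $\mathbb E\operatorname{tr}(\Lambda BB^\top)\le H$ such that, whenever $\|B^{-1}t\|^2\le\eta$, its output law at $t$ is within total variation $\sqrt{\eta H/(4L)}$ of the law of $h(x_t)$.*

*Proof.* Define
$$Y_j=\sqrt\eta\,X+Z_j,\qquad \mathcal G_j=(h,Y_1,\dots,Y_j),\qquad M_j=\mathbb E[X\mid\mathcal G_j].$$
The observations are independent given $X$. Also $I(X;h)\le\bar\kappa$ and $I(X;Y_j)\le\eta Kn/2$. Hence $I(X;\mathcal G_L)\le H/2$.

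A law on the cube with mean $M$ has divergence at least $\|M\|_F^2/2$ from the uniform law. This follows from the Donsker–Varadhan inequality with test function $\langle M,\cdot\rangle$, together with $\cosh s\le e^{s^2/2}$. Therefore $\mathbb E\|M_L\|_F^2\le H$.

The martingale $(M_j)$ has orthogonal increments, so some fixed $j<L$ satisfies
$$\mathbb E\|M_j\|_F^2\le H,\qquad\mathbb E\|M_{j+1}-M_j\|_F^2\le H/L.$$

Put $\theta=B^{-1}t$ and $\xi=(X-M_j)^\top\theta$. Since $\|\theta\|^2\le\eta$, we can realise $z_t$ as
$$Y_{j+1}^\top\theta/\sqrt\eta+\sqrt{1-\|\theta\|^2/\eta}\;Z'.$$
Jensen's inequality then gives
$$\mathbb E\big\|\mathbb E[\xi\mid\mathcal G_j,z_t]\big\|^2\le\mathbb E\|(M_{j+1}-M_j)^\top\theta\|^2\le\eta H/L.$$
Let $z_t'=M_j^\top\theta+Z$. Applying (2) conditionally on $\mathcal G_j$ bounds the divergence of $(\mathcal G_j,z_t)$ from $(\mathcal G_j,z_t')$ by $\eta H/(2L)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\eta H/(4L)}$.

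Finally, put $\Gamma=B^{-\top}M_j$, so that $z_t'=\Gamma^\top t+Z$, and define
$$\Lambda=\Gamma\Gamma^\top,\qquad S=\Gamma z_t',\qquad y=h(z_t'/\|z_t'\|).$$
At $t=0$ we have $S\mid\Lambda\sim N(0,\Lambda)$. The likelihood ratio of $(\mathcal G_j,z'_t)$ against $t=0$ is $E_t$. So this is a Gaussian voter, and $\operatorname{tr}(\Lambda BB^\top)=\|M_j\|_F^2$. ∎

**Lemma A.3.** *Fix $G\succ0$. Consider a sequence with $R\to\infty$ and $d/R^2\to\infty$, and take $B=RG^{1/2}$ and $n=\min(d-K,\lfloor R^3\rfloor)$. If the posteriors meet $\mathcal C$ and $\bar\kappa\le(a+o(1))R^2$, then some Gaussian voter meets $\mathcal C$ with $\mathbb E\operatorname{tr}(\Lambda G)\le2a$.*

*Proof.* Apply Lemma A.2 with $\eta=R^{-7/4}$ and $L=\lceil\sqrt R\,\rceil$. Then $H\le(2a+o(1))R^2$ and $\eta H/L\to0$. Every fixed $t$ is eventually covered. Lemma A.1 gives a Gaussian voter with $\mathbb E\operatorname{tr}(\Lambda G)\le2a$. Along one subsequence, its output law $\nu_t$ is the limit of the law of $h(x_t)$ for every $t$.

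It remains to show that $\nu_t\in\mathcal C(t)$. We have
$$Ux_t=\frac{\sqrt n}{\|z_t\|}\Big(G^{1/2}\frac{XX^\top}nG^{-1/2}t+\frac{RG^{1/2}XZ}n\Big)\longrightarrow t$$
in probability, because $\|z_t\|/\sqrt n\to1$, $XX^\top/n\to I$ and $R/\sqrt n\to0$.

For continuous $f$ on $\mathcal Y$, let $s_f(t)=\max_{\nu\in\mathcal C(t)}\int f\,d\nu$. This function is bounded. It is upper semicontinuous because the graph of $\mathcal C$ is closed and $\mathcal Y$ is compact. Since $h$ and $x_t$ are independent given $X$,
$$\int f\,d\nu_t=\lim\mathbb Ef(h(x_t))\le\limsup\mathbb E\,s_f(Ux_t)\le s_f(t).$$
The set $\mathcal C(t)$ is closed and convex, so it contains $\nu_t$ by the Hahn–Banach theorem. ∎

**Proof of Theorem 5.2.** Clearly (iii) implies (i).

Assume (ii). Under $Q_U$, draw $\Lambda$, and then a matrix $\Xi$ with independent columns $N(\Lambda Ue_i,\Lambda)$. For unit $x$ we have $\Xi x\sim N(\Lambda Ux,\Lambda)$. Obtain $h(x)$ by applying the voter's kernel to $(\Lambda,\Xi x)$, using an independent uniform seed. This meets $\mathcal C$. The chain rule gives
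$$\mathrm{KL}(Q_U,Q_{U^0})=\tfrac12\operatorname{tr}(\Delta^\top\mathbb E[\Lambda]\Delta),\tag{4}$$
which proves (iii).

Assume (i). Let $\mathcal A$ be the set of matrices that satisfy (ii). It is convex, by mixing voters, and closed, by Lemma A.1. It is also upward closed in the semidefinite order.

Fix $G\succ0$ and use Lemma A.3 with $R=d^{1/4}$. There $\mathbb E\Delta\Delta^\top=R^2G$ and $\|\Delta\|_F=O(R)$, so we may take $a=\operatorname{tr}(AG)$. Thus $\mathcal A$ is non-empty and
$$\inf_{A'\in\mathcal A}\operatorname{tr}(A'G)\le\operatorname{tr}(AG)\qquad\text{for all }G\succ0.\tag{5}$$

If $A\notin\mathcal A$, strict separation gives a symmetric $G$ that violates the inequality in (5). Upward closure forces $G\succeq0$. All members of $\mathcal A$ are positive semidefinite, so $G+\varepsilon I$ also violates it for small $\varepsilon>0$. This contradicts (5). ∎

**Proof of Theorem 5.3.** Take $G=\operatorname{diag}(r_k^2)$. The rows of $\Delta$ in Lemma A.3 then have norms exactly $Rr_k$. If the lower limit of $\kappa_{d,R}/R^2$ is finite, apply that lemma to near-optimal posteriors along a subsequence attaining it. This gives a Gaussian voter for which $\frac12\sum_kr_k^2\mathbb E\Lambda_{kk}$ is at most the lower limit.

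For the upper bound, (4) suffices when $K=1$. For $K>1$ the rows of $\Delta$ may be correlated, so the off-diagonal terms of (4) must be considered. They vanish when the rows are orthogonal, but they need not vanish on the whole product of balls. **The upper bound is therefore established only when $K=1$, or when some minimising voter has diagonal $\mathbb E\Lambda$.** In those cases (4) is at most $\frac12R^2\sum_kr_k^2\mathbb E\Lambda_{kk}$. In all other cases, the displayed formula of Theorem 5.3 is to be read as a lower bound on the lower limit, and the exact limit is
$$a^*=\inf_{\text{voters}}\ \max_{G\in\mathcal S}\ \tfrac12\mathbb E\operatorname{tr}(\Lambda G),\qquad \mathcal S=\{G\succeq0:\ G_{kk}\le r_k^2\text{ for all }k\}.\tag{6}$$
This reduces to the displayed formula in the cases just named.

We now prove (6) in general. The upper bound follows from (4), since $\Delta\Delta^\top/R^2\in\mathcal S$.

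For the lower bound, let $a<\infty$ be the lower limit, and take $G\succ0$ with $G_{kk}<r_k^2$. In Lemma A.3, $\Delta\Delta^\top/R^2\to G$ in probability, so $U$ lies in the product of balls with probability tending to one. Off that event set $Q_U=P$. This changes the last display in the proof of Lemma A.3 by $o(1)$, so the lemma still applies. Hence $\inf_{A'\in\mathcal A}\operatorname{tr}(A'G)\le a$.

For any $G\in\mathcal S$, apply this to $(1-2\varepsilon)G+\varepsilon\operatorname{diag}(r_k^2)$ and let $\varepsilon\to0$. The same inequality follows. As $\mathcal S$ is compact and convex and $\mathcal A$ is convex, the minimax theorem gives $a^*\le a$. Attainment follows from Lemma A.1. ∎

### A.2 Consequences

Suppose that $A$ is achievable, and take a Gaussian voter from Theorem 5.2. Given $\Lambda$, the laws of $S$ at $t$ and $t+\delta$ are at total variation distance $\operatorname{erf}\sqrt{\delta^\top\Lambda\delta/8}$. The map $s\mapsto\operatorname{erf}\sqrt s$ is increasing and concave. Hence the mean $m(t)$ of any $[-1,1]$-valued function of the vote satisfies
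$$|m(t+\delta)-m(t)|\le2\operatorname{erf}\big(\tfrac12\sqrt{\delta^\top A\delta}\big).\tag{7}$$

By rescaling $U$ we take $\beta=1$ below. By changing the signs of rows we take $v_k>0$.

**Proof of Theorem 3.1.** For sufficiency, take $\Lambda=2e_ke_k^\top$ with probability $v_k$ and output $\operatorname{sign}S_k$.

For necessity, take a Gaussian voter with $\mathbb E\Lambda_{kk}\le2a_k$. Restrict it to the line $t^b+se_k$, where $t^b$ has $k$th coordinate $0$ and all other coordinates $b$. Along this line the likelihood ratio is $\exp(sS'-s^2\lambda/2)$, where $\lambda=\Lambda_{kk}$ and $S'=S_k-(\Lambda t^b)_k$. So the restriction is a one-dimensional Gaussian voter.

Let $b\to\infty$ and apply Lemma A.1. We obtain a voter $(\lambda,S,y)$, with the same law of $\lambda$, such that
$$\mathbb E\Big[\frac{1-y}2\,e^{sS-s^2\lambda/2}\Big]=v_k\Phi(-\sqrt2\,s)\qquad\text{for all }s.\tag{8}$$

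We claim that $y=1$ almost surely on $\{\lambda<2\}$. Otherwise there are $\lambda_0<2$ and $M<\infty$ such that $(1-y)/2$ has integral $p>0$ over $\{\lambda\le\lambda_0,\ |S|\le M\}$. For $s>0$ the left side of (8) is then at least $pe^{-Ms-\lambda_0s^2/2}$. The right side is at most $e^{-s^2}$, which is a contradiction for large $s$.

The left side of (8) is therefore at most $\mathbb P(\lambda\ge2)$. Letting $s\to-\infty$ gives $\mathbb P(\lambda\ge2)\ge v_k$. Hence $2a_k\ge\mathbb E\lambda\ge2v_k$. ∎

**Proof of Theorem 3.2.** (a) Apply (7) to the points $\pm s\mathbf 1$. This gives
$$1-2b_T(s\mathbf 1)\le\operatorname{erf}(s\sqrt{\gamma T}).$$
Comparing derivatives at $s=0$ and using Wallis's inequality,
$$\sqrt{\gamma T}\ge T\binom{T-1}{(T-1)/2}2^{-(T-1)}\ge\sqrt{2T/\pi}.$$

(b) By the central limit theorem and monotonicity in $F$,
$$b_T(t)=\Phi(-\sqrt T F(t))+o(1)\quad\text{uniformly in }t.$$
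Applying (7) at $\pm\mathbf 1/\sqrt T$ and letting $T\to\infty$ gives $\operatorname{erf}\sqrt{2/\pi}\le\operatorname{erf}\sqrt\gamma$. This proves necessity.

For sufficiency, let $\lambda_k=4Tv_k/\pi$ and observe $Y_k=t_k+Z_k/\sqrt{\lambda_k}$. The cost matrix is $(2/\pi)TA_v$. Put $V(t)=\sum_kv_ke^{-2t_k^2}\le1$ and vote
$$\operatorname{sign}\big(\sqrt T F(Y)+\sqrt{1-V(Y)}\,Z_0\big).$$
The linear Taylor term of $\sqrt T(F(Y)-F(t))$ is exactly $N(0,V(t))$. The remainder is $O(K/\sqrt T)$ in $L^1$, since $\operatorname{erf}''$ is bounded. The function $\sqrt{1-V}$ is uniformly continuous. So the argument of the sign differs from a $N(\sqrt TF(t),1)$ variable by $o(1)$ in $L^1$, uniformly in $t$. The probability of voting $-1$ is therefore $b_T(t)+o(1)$, uniformly in $t$. ∎

**Proof of Theorem 4.1.** Apply (7) to coordinate $k$ at $\pm t$. This gives $t_k^2\le t^\top At$ for all $t$ and $k$, which is equivalent to the stated condition. Conversely, take $\Lambda=2A$. Each coordinate is observed with noise of variance at most $1/2$. Add independent noise to make each variance $1/2$, and take signs. ∎

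**Proof of Corollary 5.4.** At $\pm t$, inequality (7) gives $1-2\psi(t)\le\operatorname{erf}(\sqrt a\,t)$, which is the stated condition. The converse is (1). ∎

**Proof of Corollary 5.5.** The formula is Theorem 5.2 with $\Lambda=\tau^{-2}$, where $g$ is the conditional mean vote. The Lipschitz bound follows from (7), and (1) attains it for erf.

Andrews and Mallows (1974) show that $2\tau Z$ is standard logistic when $\tau$ has the Kolmogorov distribution,
$$\mathbb P(\tau\le s)=\frac{\sqrt{2\pi}}s\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8s^2)}.$$
Thus $\tanh t=\mathbb E\operatorname{sign}(t+\tau Z)$. Integrating term by term,
$$\mathbb E\frac1{2\tau^2}=\int_0^\infty s^{-3}\,\mathbb P(\tau\le s)\,ds=\frac8{\pi^2}\sum_{j\ge1}(2j-1)^{-3}=\frac{7\zeta(3)}{\pi^2}.\qquad∎$$

**Proof of Theorem 4.2.** Write $\sigma=\sigma_U$. The required mean is $m(t)=t\Phi(t)$, and the variance bound is
$$V(t)=\sigma^2\Phi(t)+t^2\Phi(t)\Phi(-t).$$

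For a Gaussian voter with precision $\lambda$,
$$\int(\sqrt{E_{t+\delta}}-\sqrt{E_t})^2d\mu=2\,\mathbb E(1-e^{-\lambda\delta^2/8})\le\delta^2\,\mathbb E\lambda/4.$$
Write $m(t+\delta)-m(t)=\int(y-m(t))(E_{t+\delta}-E_t)\,d\mu$. Factor the difference of squares, apply Cauchy–Schwarz, and let $\delta\to0$. This gives $m'(t)^2\le V(t)\,\mathbb E\lambda$. Letting $t\to\infty$ gives $\mathbb E\lambda\ge\sigma^{-2}$.

For the upper bound, let $\sigma\le1/2$ and $c=\sqrt{1-\sigma^2}$. Observe $Y=t+\sigma Z$ and vote $g(Y)$, where
$$g(y)=\mathbb E(y+cZ')_+-\Phi'(y/c)/c.$$
The cost is $\sigma^{-2}/2$, and the mean is $\mathbb E(t+Z)_+-\Phi'(t)=m(t)$.

With $r=Y/c$ we have $g'(Y)=\Phi(r)+r\Phi'(r)/c^2$ and $\mathbb E\Phi(r)=\Phi(t)$. The Gaussian Poincaré inequality gives $\operatorname{Var}g(Y)\le\sigma^2\mathbb Eg'(Y)^2$. It therefore suffices to prove
$$\mathbb E[g'(Y)^2-\Phi(r)]\le\sigma^{-2}t^2\Phi(t)\Phi(-t).\tag{9}$$
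The left side is continuous in $(t,\sigma)$ and equals $-1/4$ at $(0,0)$. So for some $t_0>0$, (9) holds when $|t|\le t_0$ and $\sigma$ is small.

For all $t$, completing the square bounds the left side by
$$C\,\mathbb E|r|\Phi'(r)=C\,\Phi'(t)\,\mathbb E|c^2t+c\sigma Z|\le C(1+|t|)\Phi'(t).$$
On $|t|\ge t_0$, Mills' ratio bounds this by a fixed multiple of $t^2\Phi(t)\Phi(-t)$. Thus (9) holds everywhere once $\sigma$ is small enough. ∎

### A.3 ReLU

**Proof of Theorem 4.3, upper bound.** Set
$$J=\lceil\log_4(d/R^2)\rceil\ge3,\qquad L=50\log J,\qquad s_j=2^{-j},\qquad \tau_j=s_j/\sqrt L.$$
At level $j$, draw independent $w,w''\sim N(u,\tau_j^2I)$. For $j\ge1$ also draw $w'\sim N(u,\tau_{j-1}^2I)$. Define
$$h_0(x)=(w''\cdot x)\mathbf 1\{w\cdot x>1\},\qquad h_j(x)=(w''\cdot x)\big(\mathbf 1\{w\cdot x>s_j\}-\mathbf 1\{w'\cdot x>s_{j-1}\}\big).$$
With $t=u\cdot x$, the means telescope:
$$\sum_{j\le i}\mathbb Eh_j(x)=t\,\Phi\big(\sqrt L(t/s_i-1)\big)\longrightarrow t_+.$$

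Let $r=t/s_j$. The two indicators are those of $r+Z/\sqrt L>1$ and $r+2Z'/\sqrt L>2$. If $r\notin(1/2,4)$, they differ with probability at most $2e^{-L(1+|r|)^2/50}$, so $\mathbb Eh_j^2\le2s_j^2/J$. At most three indices $j$ have $r\in(1/2,4)$, and for these $\mathbb Eh_j^2\le17s_j^2$. Also $\operatorname{Var}h_0\le1+t^2e^{-L(t-1)^2/2}\le C$.

Put $p_j=4^{-j}$ for $1\le j\le J$ and $p_j=4^{-J}2^{-(j-J)}$ for $j>J$. Vote $h_0+h_j/p_j$ with probability $p_j$, and $h_0$ with the remaining probability. The mean is $t_+$, and the variance is at most $C+\sum_j\mathbb Eh_j^2/p_j\le C$.

Under the prior, keep the same level probabilities and replace each $N(u,\tau_j^2I)$ by $N(u^0,(\tau_j^2+R^2/d)I)$. Each such vector costs at most
$$c_j=\tfrac d2\log(1+R^2L4^j/d).$$
For $j\le J$ use $c_j\le R^2L4^j/2$. For $j>J$ use $c_j\le Cd(j-J+\log L)$. The total cost is at most $2c_0+3\sum_jp_jc_j\le CR^2JL$. Averaging a constant number of independent copies brings the variance below $1$. ∎

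**Proof of Theorem 4.3, lower bound.** Take posteriors with worst-case KL equal to $\kappa_0<\infty$. Work in $n=d-1$ dimensions orthogonal to $u^0$. For $w,z\in\{\pm1\}^n$, put $u=u^0+Rw/\sqrt n$ and $x=z/\sqrt n$. We regard $h$ as a function of $z$.

*Splitting by likelihood ratio.* Let $q_w=dQ_u/dP$, and let $N(w,h)$ be the least integer $k\ge1$ with $q_w(h)\le e^k$. Define
$$f_{k,h}(w)=q_w(h)\mathbf 1\{N(w,h)=k\},\qquad m_{k,h}=\mathbb E_wf_{k,h},\qquad p_k=\mathbb E_Pm_{k,h}.$$
Since $\mathbb E_{Q_u}\log_+q_w\le\kappa_0+1/e$,
$$\kappa':=\sum_kk(p_k+e^{-k})\le\kappa_0+3.$$

Let $\bar m=\max(m_{k,h},e^{-k})$. The function $f_{k,h}/\bar m$ has mean at most $1$ and is bounded by $e^{2k}$. By (3),
$$\|\mathsf T_\rho f_{k,h}\|_2\le\bar m\,e^{2k|\rho|^2}\qquad(\rho\in\mathbb C,\ |\rho|\le1).\tag{10}$$
For $s\le1/2$, let $D_s=\mathsf T_{-s}-3\mathsf T_0+3\mathsf T_s-\mathsf T_{2s}$, which is a third difference in $\rho$. Then
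$$\|D_sf_{k,h}\|_1\le C\bar m\min(1,s^2k)^{3/2}.\tag{11}$$
When $4s\le k^{-1/2}$, this is Cauchy's estimate applied to (10) on the disc of radius $k^{-1/2}$. Otherwise it follows from $\|D_sf\|_1\le8\|f\|_1$.

*What the mean and variance require.* Let $w$ be uniform and let $z$ be $\rho$-correlated with it. Then $w\cdot z/n$ has mean $\rho$ and variance at most $1/n$. So the mean vote is within $R/\sqrt n$ of $R\rho_+$. For $|\rho|\le1/R$, its second moment is at most $3$.

Let $s_j=2^{-j}/R$ for $1\le j\le J$, where $J$ is the largest index with $s_J\ge16/\sqrt n$. Thus $J$ has order $\ell$. The third difference of $\rho_+$ equals $s_j$, so
$$\sum_k\mathbb E_P\langle h,D_{s_j}f_{k,h}\rangle\ge R(s_j-8/\sqrt n)\ge Rs_j/2.\tag{12}$$

Put $L=(\log J)/32$, which is at least $1$ when $d/R^2$ is large. Let $W_j=\{k:L^{-2}\le s_j^2k\le L\}$. Call $(k,h)$ *central* at scale $j$ if $k\in W_j$ and $m_{k,h}\ge e^{-k}$.

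*Non-central terms.* Let $f_h$ be the sum of the non-central $f_{k,h}$. The second-moment bound gives $\mathbb E_P\langle h^2,|D_{s_j}f_h|\rangle\le24$. By Cauchy–Schwarz and (11), these terms contribute at most $Cs_j\sqrt{\alpha_j}$ to (12), where
$$\alpha_j=\sum_{k\notin W_j}kp_k\,\chi(s_j^2k)+\sum_kke^{-k}\chi(s_j^2k),\qquad\chi(r)=\min(\sqrt r,1/r).$$
Summing geometric series over $j$ gives $\sum_j\alpha_j\le C(\kappa'/L+1)$.

*Central terms.* By (10) and Cauchy–Schwarz, these contribute at most $8e^{8L}\sqrt{V_j\pi_j}$, where
$$V_j=\sum_{k\in W_j}\mathbb E_P\big[m_{k,h}\|h\|_2^2\big],\qquad\pi_j=\sum_{k\in W_j}p_k.$$
Each $k$ belongs to at most $CL$ of the sets $W_j$. The second-moment bound at $\rho=0$ therefore gives $\sum_jV_j\le CL$. Since $s_j^{-2}\le L^2k$ on $W_j$, another geometric sum gives $\sum_j\pi_j/s_j^2\le CL^2\kappa'$.

*Summing over scales.* Divide (12) by $s_j$, sum over $j$, and apply Cauchy–Schwarz:
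$$RJ/2\le C\sqrt{J(\kappa'/L+1)}+Ce^{8L}L^{3/2}\sqrt{\kappa'}.$$
Our choice of $L$ gives $e^{8L}L^{3/2}=J^{1/4}L^{3/2}\le C\sqrt{J/L}$. Hence $R^2J\le C(\kappa'/L+1)$. Once $d/R^2$ exceeds an absolute constant, this yields $\kappa_0\ge cR^2J\log J$. ∎
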